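\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\demo}{\hfill$\triangle$}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{Almost Every Time Structure Identifies Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lags of a structural vector autoregressive (SVAR) process can identify a latently confounded causal effect without instruments or proxies. This has been shown under special conditions on the lags, for a known graph, and for latent series without observed causes. We prove that such identification is the rule, and we allow arbitrary latent structure and feedback. First, in a process with $d$ component series and $n$ parameters, there are at most $n\log_2(6d)$ lags at which a further direct effect between observed series can fail to be generically identifiable. At every other lag the effect is a rational function of the autocovariances of cause and effect. The linear dependence on $n$ is optimal. Second, if every series depends on its own past, then all but a fraction $O(n^3\log^2(4d)/L)$ of the lag assignments with values in $\{1,\dots,L\}$ generically identify the entire network upstream of the observed series, up to unavoidable changes of latent coordinates. One observed series suffices. Third, among such processes whose lags satisfy no small integer relation, the observed autocovariances also determine the number of latent series and the graph, and no genericity or faithfulness assumption on the coefficients is needed. Our main tool is an isolation lemma for function fields.
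\end{abstract}

\section{Introduction}
\label{sec_intro}
Latent confounding is the usual reason why a causal effect cannot be recovered from observational data \citep{pearl}. For time series, most remedies require that something more is observed, for example an instrumental time series \citep{thams} or further processes that satisfy a half-trek criterion in the frequency domain \citep{reiter}. \citet{hrg} showed that sometimes nothing more is needed: in a structural vector autoregressive (SVAR) process, the pattern of lags can by itself separate a direct effect from confounding. They assume that the full time graph is known, that no latent series has an observed parent, and that certain systems of treks exist, which they ensure through conditions on residue classes of the lags. This leaves open how far the phenomenon reaches. Is identification by time structure an accident of particular lags, or is it what one should expect?

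In this paper, we show that it is what one should expect. We allow any number of latent series, any edges between them, and edges from observed to latent series. In particular, confounders may be affected by past treatment. We use second moments only, so the noise may be Gaussian. There are three main results.
\begin{enumerate}
\item \emph{A single effect} (Theorem \ref{thm_edge}). Whatever the rest of the graph is, a direct effect between observed series is generically identifiable unless its lag belongs to an explicit exceptional set. The size of this set is almost linear in the number of parameters, however large the other lags are.
\item \emph{All effects} (Theorem \ref{thm_network}). If every series is autodependent, then most lag assignments of polynomial size identify all effects, including those between latent series, up to changes of latent coordinates. This remains true if only one series is observed.
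\item \emph{The graph} (Theorem \ref{thm_graph}). If the lags satisfy no small integer relation, then the graph need not be known, and the coefficients need not be generic.
\end{enumerate}

We are not aware of comparable results for arbitrary latent structure. For first-order processes with at most as many latent as observed series, \citet{geiger} identify the observed coefficients if the noise is non-Gaussian. From second moments they obtain finitely many candidates, provided that the latent series have no observed parents. \citet{saleh} reconstruct latent subnetworks of first-order processes under restrictions on their shape, such as being a tree. For linear structural equation models without time structure there are sufficient criteria \citep{foygel,barber}, complete criteria for special classes of graphs \citep{zander}, and a general decision procedure that uses polynomial space \citep{doerfler}. These works ask whether a given graph is identifiable. We fix which series act on which, let the lags vary, and bound how often identification can fail.

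Our proofs are algebraic. As is common for differential equation models \citep{ovchinnikov}, we regard the quantities that can be computed from the data as a subfield of the field of rational functions in the parameters. We show that such a field can grow only a few times when one reads the coefficients of the spectrum in order of their lags. From this we derive a version for fields of the isolation lemma of \citet{mvv} and \citet{klivans}. It is modelled on the basis isolation of \citet{agks}, in which the linear span of the coefficients takes the place of our field. The third result is in the spirit of \citet{gutkin}, who recover a metric graph with rationally independent edge lengths from its spectrum.

The paper is organized as follows. \textbf{Section \ref{sec_svar}} introduces the model. \textbf{Section \ref{sec_main}} states the results and gives examples. \textbf{Section \ref{sec_tools}} presents the lemmas that connect lags with identifiability, and \textbf{Section \ref{sec_proof}} proves the three theorems. \textbf{Section \ref{sec_conclusion}} discusses limitations and open questions. The \textbf{Appendix} contains a glossary and the remaining proofs.

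\section{SVAR processes and their lags}
\label{sec_svar}
\textbf{SVAR equation:} We consider a process $\{S_t\}_{t\in\Z}$ whose $d$ component series are indexed by a set $V$ and which satisfies
\begin{equation*}
S_t=A^{(0)}S_t+A^{(1)}S_{t-1}+\dots+A^{(p)}S_{t-p}+\epsilon_t .
\end{equation*}
The noise vectors $\epsilon_t$ are i.i.d.\ with mean zero and covariance matrix $\Sigma=\diag(\sigma_v:v\in V)$. The series in a nonempty set $O\subseteq V$ are observed, and the others are latent.

\textbf{Link graph and full time graph:} Each nonzero entry $A^{(l)}_{vu}$ is an \emph{edge} $e$ from $u$ to $v$ with lag $l_e=l$ and coefficient $a_e=A^{(l)}_{vu}$. This coefficient is the direct causal effect of $S^u_{t-l}$ on $S^v_t$. We call $e$ a \emph{self-edge} if $u=v$ and a \emph{cross edge} otherwise. Forgetting the lags gives a directed multigraph $H=(V,E)$, the \emph{link graph}. A \emph{full time graph} $G$ is specified by $H$ together with lags $l_e\geq0$ such that parallel edges have distinct lags and the edges of lag $0$ form no directed cycle. Paths, cycles and ancestors always refer to $H$. A self-edge counts as a cycle, and every series is its own ancestor.

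The ancestors of the observed series form an SVAR process by themselves. We therefore discard all other series and assume throughout that \emph{every series is an ancestor of an observed series}.

\textbf{Autocovariance function:} Let $P(z):=I_d-\sum_lA^{(l)}z^l$. For a rational function $g$, or entrywise for a matrix, write $g^*(z):=g(1/z)$. Define
\begin{equation}
\label{eq_DN}
D:=\det P,\qquad C:=\adj P,\qquad N_{ij}:=\sum_{v\in V}\sigma_vC_{iv}C_{jv}^*\quad(i,j\in O).
\end{equation}
We assume that the process is stable, that is, $D$ has no root with $|z|\leq1$. The observed autocovariances $\Gamma(k):=\mathbb{E}[S^O_t(S^O_{t-k})^T]$ then satisfy, by the moving average representation \citep[Chapter 2]{lutkepohl},
\begin{equation}
\label{eq_spectrum}
f(z):=\sum_{k\in\Z}\Gamma(k)z^k=\frac{N(z)}{D(z)D^*(z)}\qquad(|z|=1).
\end{equation}
The parameter vector $\theta$ consists of the $a_e$ and the $\sigma_v$, and it has $n:=|E|+d$ entries. We will use three elementary facts.
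\begin{itemize}
\item[(F1)] The coefficients of $D$ and of $N$ are integer polynomials in $\theta$, of degree at most $d$ and at most $2d$, respectively.
\item[(F2)] The cofactor $C_{iv}$ does not involve row $v$ of $P$, so it involves no edge into $v$. If $v$ is an ancestor of $i$, then $C_{iv}$ is a nonzero polynomial in $\theta$ and $z$.
\item[(F3)] We have $D(0)=1$ and $(P(0)^{-1})_{vv}=1$ for all $v$, because there are no cycles of lag $0$.
\end{itemize}

\textbf{Generic identifiability:} We use the notion of \citet{hrg}. Let $\Theta(G)\subseteq\R^n$ be the set of stable parameters with $a_e\neq0$ and $\sigma_v\geq0$ for all $e$ and $v$. This set has positive Lebesgue measure. A statement holds \emph{generically} if it holds for almost all $\theta\in\Theta(G)$. Two processes are \emph{indistinguishable} if they have the same $\Gamma(k)$ for all $k$. A function $g$ of the parameters is \emph{generically identifiable} if, generically, $g(\theta')=g(\theta)$ for every $\theta'\in\Theta(G)$ that is indistinguishable from $\theta$.

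\section{Main identifiability results}
\label{sec_main}
We start with a single effect. Let $G$ be any full time graph and let $X$ and $Y$ be observed series, which may be equal. We write $G_h$ for the graph obtained from $G$ by adding the edge $X_{t-h}\rightarrow Y_t$, and we call $h\geq0$ \emph{admissible} if $G_h$ is again a full time graph. All confounders, mediators and feedback loops are part of $G$, and so are all other edges from $X$ to $Y$.

\begin{definition}[Exceptional lags]
\label{def_exceptional}
Regard only $X$ and $Y$ as observed, and form $D$ and $N$ for the graph $G$. Put
\begin{equation*}
\Psi:=\frac{N_{YX}}{N_{XX}\,D}\quad\text{if }X\neq Y,\qquad\Psi:=\frac1D\quad\text{if }X=Y.
\end{equation*}
Let $\Psi=\sum_k\psi_kz^k$, with $\psi_k\in\Q(\theta)$, be the Laurent expansion at $z=0$. An integer $h$ is \emph{exceptional} if $\psi_h$ does not belong to the field $\Q(\psi_k:k<h)$.
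\end{definition}

\begin{theorem}[All but few lags identify a direct effect]
\label{thm_edge}
Let $G$ be a full time graph with $d$ series and $n$ parameters. There are at most
\begin{equation*}
n\log_2(6d)
\end{equation*}
exceptional lags. If $h$ is admissible and not exceptional, then the direct effect of $X_{t-h}$ on $Y_t$ is generically identifiable in $G_h$. It is generically equal to a fixed rational function of finitely many autocovariances of the pair $(X,Y)$.
\end{theorem}

The idea is that the new edge leaves $\psi_k$ unchanged for $k<h$ and adds its coefficient to $\psi_h$. Thus $\psi_h$ is a confounding bias. Unless $h$ is exceptional, this bias can be computed from the earlier lags, at which the edge has no influence.

\begin{example}
\label{ex_one}
The running example of \citet{hrg} is
\begin{equation*}
U_t=\alpha U_{t-1}+\epsilon^U_t,\qquad Y_t=aY_{t-h}+bU_{t-1}+\epsilon^Y_t
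\end{equation*}
with latent $U$. Without the edge of lag $h$ we have $\Psi=1/(1-\alpha z)$, so $\psi_k=\alpha^k$ for $k\geq 0$. The only exceptional lag is $1$, and we recover their condition $h>1$.\demo
\end{example}

\begin{example}
\label{ex_feedback}
Consider a latent confounder that responds to the treatment:
\begin{equation*}
U_t=\alpha U_{t-1}+\beta X_{t-1}+\epsilon^U_t,\qquad X_t=bU_{t-1}+\epsilon^X_t,\qquad Y_t=aX_{t-h}+cU_{t-1}+\epsilon^Y_t .
\end{equation*}
The results of \citet{hrg} exclude this graph, whereas Theorem \ref{thm_edge} applies. Here a formula can also be found by hand. We have $D=1-\alpha z-b\beta z^2$ and
\begin{equation*}
N_{XX}=b^2\sigma_U+\sigma_X(1-\alpha z)(1-\alpha/z),\qquad
N_{YX}=az^hN_{XX}+bc\sigma_U+\beta c\sigma_X(z^2-\alpha z).
\end{equation*}
For $h\geq2$, the effect $a$ is the coefficient of $z^{h+1}$ in $N_{YX}$ divided by the coefficient of $z$ in $N_{XX}$. Lemma \ref{lem_field} below shows how to obtain both from the autocovariances.\demo
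\end{example}

The bound of Theorem \ref{thm_edge} has the right order in $n$.

\begin{proposition}[Sharpness]
\label{prop_sharp}
For every $r\geq1$ there is a full time graph $G$ with $d=4$ and $n=2r+5$ such that, for each $h\in\{1,\dots,r\}$, the direct effect of $X_{t-h}$ on $Y_t$ is not generically identifiable in $G_h$.
\end{proposition}

\begin{corollary}
\label{cor_random}
Suppose that $k$ edges of a link graph have both endpoints observed. Draw their lags independently and uniformly from $\{1,\dots,L\}$, and fix all other lags arbitrarily. With probability at least $1-2kn\log_2(6d)/L$, the result is a full time graph in which all $k$ direct effects are generically identifiable.
\end{corollary}

\begin{proposition}[Consistent estimation]
\label{prop_consistent}
Let $h$ be admissible and not exceptional. Inserting sample autocovariances into the rational function of Theorem \ref{thm_edge} generically gives a strongly consistent estimator of the direct effect.
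\end{proposition}

We now turn to the whole network. The unit in which a latent series is measured cannot be identified, and neither can the origin of its time axis. The next definition describes this ambiguity.

\begin{definition}[Equivalence]
\label{def_equivalent}
Two SVAR processes with the same observed series and positive noise variances are \emph{equivalent} if, after relabelling the latent series, they have the same index set $V$ and there are nonzero $s_v\in\R(z)$ such that $s_v=1$ for $v\in O$ and
\begin{equation*}
P'_{vu}=s_vP_{vu}/s_u,\qquad\sigma'_v=s_vs_v^*\,\sigma_v\qquad\text{for all }u,v\in V.
\end{equation*}
\end{definition}

Equivalent processes are indistinguishable, so identification up to equivalence is the most that one can ask for. They have the same number of latent series and agree on which series act directly on which. They have the same self-edges, with the same coefficients. They also have the same direct, path-specific and total effects between observed series.

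If there are no parallel cross edges, then equivalence only rescales the latent series and shifts them in time. Indeed, every $s_vs_v^*$ is constant, so $P'_{vu}(P'_{vu})^*$ is constant for $u\neq v$, and each nonzero $P'_{vu}$ is a monomial. Following a path from $v$ to an observed series shows that $s_v$ is a monomial.

\begin{assumption}
\label{ass_self}
Every series has at least one self-edge.
\end{assumption}

Some assumption of this kind is necessary. A latent series whose only edge is one outgoing edge can be absorbed into the noise of its child.

\begin{theorem}[Most lags identify the whole network]
\label{thm_network}
Let $H$ be a link graph that satisfies Assumption \ref{ass_self}. Let $R\subseteq E$ be one of the following:
\begin{itemize}
\item[(a)] the set of all edges, or
\item[(b)] a set that consists of two self-edges of every series.
\end{itemize}
Draw the lags of the edges in $R$ independently and uniformly from $\{1,\dots,L\}$, and fix the other lags arbitrarily. With probability at least
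\begin{equation*}
1-\frac{4\,|R|\,n^2\log_2^2(4d)}{L},
\end{equation*}
the result is a full time graph $G$ with the following property: generically, every $\theta'\in\Theta(G)$ that is indistinguishable from $\theta$ is equivalent to $\theta$.
\end{theorem}

The theorem holds for every nonempty set $O$. Thus the autocovariances of one outcome series determine the effects among all of its unobserved causes. In case (b) the cross edges may be instantaneous, and their lags may be chosen to make confounding as severe as possible.

\begin{remark}
One random self-edge per series would not suffice in case (b). Take instantaneous edges $U^1\rightarrow U^2$, $U^2\rightarrow Y$ and $U^1\rightarrow Y$ with coefficients $c_1$, $c_2$ and $b$, let only $Y$ be observed, and give every series one self-edge. If the self-edge of $U^2$ has coefficient $\alpha$ and lag $l$, then $b$ and $c_1$ enter $f$ only through $gg^*$, where $g=(b+c_1c_2)-\alpha bz^l$. The two coefficients of $g$ can be exchanged by changing $b$ and $c_1$. Generically this changes $b/(c_1c_2)$, which is invariant under equivalence.
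\end{remark}

Finally, we drop the knowledge of the graph. We call a process \emph{$m$-nonresonant} if it has at most $m$ edges and there is no nonzero integer vector $(k_e)_{e\in E}$ with
\begin{equation*}
\sum_{e\in E}k_el_e=0\qquad\text{and}\qquad\max_e|k_e|\leq(8m)^m .
\end{equation*}
This condition involves only the lags. Each relation excludes at most a fraction $1/L$ of $\{1,\dots,L\}^E$. Hence, for every link graph with at most $m$ edges, the fraction of nonresonant lag assignments tends to $1$ as $L\to\infty$.

\begin{theorem}[Nonresonant lags identify the graph]
\label{thm_graph}
Consider two stable $m$-nonresonant SVAR processes with the same observed series. Their latent series, link graphs and lags may differ. Suppose that both satisfy Assumption \ref{ass_self}, that all noise variances are positive, and that no self-edge has coefficient $\pm1$. Then the two processes are indistinguishable if and only if they are equivalent.
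\end{theorem}

Apart from the stated conditions, Theorem \ref{thm_graph} holds for all values of the coefficients. The arithmetic of the lags excludes the cancellations that a faithfulness assumption usually has to rule out.

\begin{remark}
For a given graph, our results complement the criteria of \citet{hrg}. An exceptional lag need not be unidentifiable. In Example \ref{ex_feedback}, for instance, the lag $2$ is exceptional, since $\psi_2$ is the first coefficient that involves $\beta$. When the lags are few and small, all of them may be exceptional, and the criteria of \citet{hrg} can still certify identifiability.
\end{remark}

\section{Lag-based lemmas}
\label{sec_tools}
Let $\mathcal K(G)\subseteq\Q(\theta)$ be the field generated by the coefficients of $D$ and of all $N_{ij}$. The first lemma reduces identification to membership in this field. The proofs for this section are in Section \ref{app_tools} of the Appendix.

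\begin{lemma}[The coefficient field is identifiable]
\label{lem_field}
Every polynomial $g\in\Q[\theta]$ that belongs to $\mathcal K(G)$ is generically identifiable. Moreover, there is a rational function of finitely many observed autocovariances that is generically defined and equal to $g(\theta)$.
\end{lemma}

A chain of subfields of $\Q(\theta)$ has at most $n$ transcendental steps. This observation alone would give identification only up to finitely many possibilities. For uniqueness we also have to bound the number of algebraic steps.

\begin{lemma}[Chains of fields are short]
\label{lem_chain}
Let $\Delta\geq1$ and $\Q=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_s\subseteq\Q(\theta_1,\dots,\theta_n)$. Suppose that each $K_i$ is generated over $K_{i-1}$ by an element $u_i(\theta)/w_i(\theta)$, where $u_i$ and $w_i$ are polynomials in $n$ variables of degree at most $\Delta$ with coefficients in $K_{i-1}$, and $w_i(\theta)\neq0$. Then $s\leq n\log_2(2\Delta)$.
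\end{lemma}

Suppose now that each edge carries its own variable $z_e$. Choosing lags means substituting $z_e=z^{l_e}$. If the lags are of polynomial size, this substitution may merge exponentially many coefficients into polynomially many sums. Nevertheless, it usually loses no information.

\begin{lemma}[Isolation lemma for fields]
\label{lem_isolation}
Let $Q_1,\dots,Q_J$ be Laurent polynomials in $z$ and in finitely many further variables $z_e$, $e\in R$. Suppose that every $z_e$ occurs only with exponents in $\{-1,0,1\}$, and that all coefficients are polynomials in $\Q[\theta_1,\dots,\theta_n]$ of degree at most $\Delta$, where $\Delta\geq 1$. Draw the $l_e$ independently and uniformly from $\{1,\dots,L\}$. With probability at least
\begin{equation*}
1-3\,|R|\,n^2\log_2^2(2\Delta)/L,
\end{equation*}
the substitution $z_e=z^{l_e}$ does not change the field generated by the coefficients of $Q_1,\dots,Q_J$.
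\end{lemma}

\section{Proofs of the main results}
\label{sec_proof}
\subsection{Proof of Theorem \ref{thm_edge}}
We regard only $X$ and $Y$ as observed and discard the series that are not their ancestors. These are the same series in $G$ and in $G_h$, and discarding them does not increase $n$ or $d$. A tilde marks quantities of $G_h$. Let $a$ be the coefficient of the new edge, and put $w:=az^h$ and $T:=P^{-1}$. All identities below are identities of rational functions in $z$ and the parameters, with $f=N/(DD^*)$.

The matrix $\tilde P$ arises from $P$ by subtracting $w$ from the entry $(Y,X)$. Hence $\tilde D=uD$ with $u:=1-wT_{XY}$, and $\tilde T=T+w\,T_{\cdot Y}\tilde T_{X\cdot}$. Rows $X$ and $Y$ of this equation give
\begin{equation*}
\tilde T_{X\cdot}=T_{X\cdot}/u,\qquad\tilde T_{Y\cdot}=T_{Y\cdot}+wT_{YY}\tilde T_{X\cdot}.
\end{equation*}
Since $f_{ij}=T_{i\cdot}\Sigma(T_{j\cdot}^*)^T$, we obtain $\tilde f_{XX}=f_{XX}/(uu^*)$ and $\tilde f_{YX}=f_{YX}/u^*+wT_{YY}\tilde f_{XX}$. If $X\neq Y$, we divide the second equation by $\tilde f_{XX}\tilde D$ and get
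\begin{equation}
\label{eq_shift}
\tilde\Psi=\Psi+az^h\,T_{YY}/\tilde D .
\end{equation}
If $X=Y$, then \eqref{eq_shift} holds as well, because $1/\tilde D-1/D=(1-u)/\tilde D$. By (F3), $T_{YY}/\tilde D$ is a power series with constant term $1$. Therefore
\begin{equation*}
\tilde\psi_k=\psi_k\quad\text{for }k<h,\qquad\tilde\psi_h=\psi_h+a .
\end{equation*}
All $\tilde\psi_k$ belong to $\mathcal K(G_h)$. If $h$ is not exceptional, then $\psi_h\in\Q(\tilde\psi_k:k<h)$, and so $a\in\mathcal K(G_h)$. Lemma \ref{lem_field} now gives the claims on identifiability.

It remains to count the exceptional lags. By (F1), we can write $\Psi=(\sum_k\alpha_kz^k)/(\sum_{j\geq0}\beta_jz^j)$ with finite sums, where $\beta_0\neq0$ and all $\alpha_k,\beta_j\in\Q[\theta]$ have degree at most $3d$. Comparing coefficients gives
\begin{equation*}
\psi_k=\Bigl(\alpha_k(\theta)-\sum_{j\geq1}\psi_{k-j}\,\beta_j(\theta)\Bigr)\Big/\beta_0(\theta).
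\end{equation*}
The numerator is a polynomial in $\theta$ of degree at most $3d$ with coefficients in $\Q(\psi_j:j<k)$. These fields equal $\Q$ for all sufficiently small $k$, and they grow exactly at the exceptional lags. By Lemma \ref{lem_chain} with $\Delta=3d$, they grow at most $n\log_2(6d)$ times.\qed

\subsection{Formal lags and the generating function of treks}
The other two theorems need some preparation. The three lemmas of this subsection are proved in Section \ref{app_structure} of the Appendix.

Let $\Lambda$ be a free abelian group of finite rank. Its group ring $\R[\Lambda]$ is a ring of Laurent polynomials with monomials $z^\lambda$, $\lambda\in\Lambda$. It has unique factorization, its units are the nonzero multiples of monomials, and we put $(z^\lambda)^*:=z^{-\lambda}$. If we give each edge a \emph{formal lag} $\lambda_e\in\Lambda$ and replace $z^{l_e}$ by $z_e:=z^{\lambda_e}$, then \eqref{eq_DN} defines $D$ and $N$ over $\R[\Lambda]$. The actual lags are the case $\Lambda=\Z$. A homomorphism $\Lambda\to\Z$ that sends each $\lambda_e$ to $l_e$ turns identities for the formal lags into identities for the actual lags. We call formal lags \emph{independent} if the $\lambda_e$, $e\in E$, are linearly independent.

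Write $P=\diag(p_v)-B$, where $p_v:=P_{vv}$ collects the self-edges of $v$ and $B$ collects the cross edges. Introduce variables $x_v$ and $y_v$ for $v\in V$, let $^*$ exchange $x_v$ and $y_v$, and define
\begin{equation*}
\hat D:=\det(\diag(x_v)-B),\qquad\hat C:=\adj(\diag(x_v)-B),\qquad\hat N_{ij}:=\sum_{v\in V}\sigma_v\hat C_{iv}\hat C_{jv}^* .
\end{equation*}
The substitution $x_v=p_v$, $y_v=p_v^*$ turns $\hat D$ and $\hat N$ into $D$ and $N$. The matrix $\hat N/(\hat D\hat D^*)$ is a generating function of treks, that is, of pairs of directed walks with a common starting point. It records which series each side of a trek visits.

In the next two lemmas, the series of both processes are indexed by the same set $V$. Rows and columns of $N$ and $N'$ are indexed by the names of the observed series. We do not assume that an observed series has the same index in $V$ in both processes.

\begin{lemma}[The generating function determines the process]
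\label{lem_treks}
Consider two processes with their actual lags. Suppose that the first has positive noise variances. Suppose also that the second has positive noise variances, or that it has the same link graph and the same set $O$ as the first. If $p_v=p'_v$ for all $v$, $\hat D=\hat D'$ and $\hat N=\hat N'$, then the processes are equivalent.
\end{lemma}

\begin{lemma}[Separating the self-edges]
\label{lem_separate}
Consider two processes that satisfy Assumption \ref{ass_self}, each with independent formal lags in the same group $\Lambda$. Suppose that $p_v=p'_v$ for all $v$ and that no self-edge has coefficient $\pm1$. If $D=D'$ and $N=N'$, then $\hat D=\hat D'$ and $\hat N=\hat N'$.
\end{lemma}

\begin{lemma}[No cancellation]
\label{lem_cancel}
Consider a process with independent formal lags that satisfies Assumption \ref{ass_self}, has positive noise variances and has no self-edge with coefficient $\pm1$. Let $Q\in\R[\Lambda]$. If $D$ divides $N_{ij}Q$ for all $i,j\in O$, then $D$ divides $Q$.
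\end{lemma}

\subsection{Proof of Theorem \ref{thm_network}}
Let $\Lambda:=\Z\oplus\Z^R$. Give each edge in $R$ its unit vector as formal lag, and give each other edge the formal lag $(l_e,0)$. Every variable $z_e$ with $e\in R$ occurs in just one entry of $P$. So it has exponents in $\{-1,0,1\}$ in the formal $D$ and $N$, and Lemma \ref{lem_isolation} applies to these polynomials with $\Delta=2d$. The probability that two parallel edges receive the same lag is at most $|R|\,|E|/L$. Hence, with the probability stated in the theorem, we obtain a full time graph $G$ such that all coefficients of the formal $D$ and $N$ belong to $\mathcal K(G)$. Fix such lags.

Let $\theta$ be generic. Then its variances are positive and no self-edge has coefficient $\pm1$. By Lemma \ref{lem_field}, every $\theta'\in\Theta(G)$ that is indistinguishable from $\theta$ satisfies $D'=D$ and $N'=N$ over $\R[\Lambda]$.

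Fix $v\in V$ and choose a self-edge $e_u\in R$ of every series $u\neq v$. The coefficient of $\prod_{u\neq v}z_{e_u}$ in $D$ is $p_v\prod_{u\neq v}(-a_{e_u})$. Since $p_v$ and $p'_v$ both have constant term $1$, it follows that $p'_v=p_v$.

In case (a) the formal lags are independent, and Lemma \ref{lem_separate} gives $\hat D=\hat D'$ and $\hat N=\hat N'$. In case (b), the coefficients of $\hat D$ and $\hat N$ lie in the field $\R(z)$ that belongs to the first summand of $\Lambda$. If $e,e'\in R$ are the two self-edges of $v$, then the Jacobian determinant of $(p_v,p_v^*)$ with respect to $(z_e,z_{e'})$ is $a_ea_{e'}(z_e^{-2}-z_{e'}^{-2})\neq0$. Different series involve different variables. Hence the $2d$ elements $p_v,p_v^*$ are algebraically independent over $\R(z)$, and again $\hat D=\hat D'$ and $\hat N=\hat N'$. In both cases we pass to the actual lags and apply Lemma \ref{lem_treks}.\qed

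\subsection{Proof of Theorem \ref{thm_graph}}
We have already noted that equivalent processes are indistinguishable. For the converse, let the two processes be indistinguishable, with edge sets $E$ and $E'$ and lag vectors $l$ and $l'$. By \eqref{eq_spectrum},
\begin{equation}
\label{eq_cross}
N\,D'(D')^*=N'\,DD^* .
\end{equation}

\textbf{Step 1: Passing to independent formal lags.} Let $W\subseteq\Q^E\oplus\Q^{E'}$ be the span of all vectors with entries in $\{0,\pm1,\pm2\}$ that are orthogonal to $(l,l')$. Let $\Lambda$ be the quotient of $\Z^E\oplus\Z^{E'}$ by the integer vectors in $W$. This group is free abelian. We give each edge the class of its unit vector as formal lag. The vector $(l,l')$ induces a homomorphism $\ell:\Lambda\to\Z$ that maps formal lags to actual lags.

Equation \eqref{eq_cross} also holds over $\R[\Lambda]$. To see this, first give every edge of either process its own variable. Each entry of the difference of the two sides then has exponent vectors with entries in $\{-1,0,1\}$. By \eqref{eq_cross}, its coefficients sum to zero over each class of exponent vectors that have the same inner product with $(l,l')$. Two vectors in one class differ by an element of $W$, so they have the same image in $\Lambda$.

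Next, the formal lags of each process are independent. Otherwise $W$ contains a nonzero vector that is supported in, say, $E$. Choose such a vector with minimal support. Let $r:=\dim W\leq2m$, and let $M$ be a matrix with entries in $\{0,\pm1,\pm2\}$ whose $r$ rows are a basis of $W$. By minimality, the columns of $M$ at which the chosen vector vanishes have rank $r-1$. Let $M_0$ consist of $r-1$ independent ones among them. Then the chosen vector is proportional to the nonzero integer vector $(\det(M_0,M_{\cdot e}))_e$. By Hadamard's inequality, its entries have absolute value at most $(2\sqrt r)^r\leq(8m)^m$. It is supported in $E$ and orthogonal to $l$, which contradicts nonresonance. From now on we work over $\R[\Lambda]$.

\textbf{Step 2: $D=D'$ and $N=N'$.} Grade $\R[\Lambda]$ by $\ell$. By nonresonance, the monomials of $D$ have distinct degrees. So the homogeneous parts of $D$ of highest and of lowest degree are units, and the lowest one is $1$. The same holds for $D'$.

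Let $g$ be a common divisor of $D$ and $(D')^*$. Its highest and lowest homogeneous parts divide those of $D$, so they are units. For the actual lags, stability implies that $D$ and $(D')^*$ have no common root, so $\ell$ maps $g$ to a monomial. This is possible only if the highest and lowest parts of $g$ coincide. Hence $g$ is a unit.

By \eqref{eq_cross} and Lemma \ref{lem_cancel}, $D$ divides $D'(D')^*$, and therefore it divides $D'$. By symmetry, $D'$ divides $D$. Both have lowest part $1$, so $D=D'$. Now \eqref{eq_cross} gives $N=N'$.

\textbf{Step 3: Reading off the series.} The Leibniz formula gives
\begin{equation*}
D=\sum_{\mathcal C}(-1)^{|\mathcal C|}\prod_{e\text{ in }\mathcal C}a_ez^{\lambda_e},
\end{equation*}
where $\mathcal C$ ranges over the sets of pairwise vertex-disjoint directed cycles of $H$. By independence, different sets $\mathcal C$ have different exponents. Let $\mathcal S\subseteq\Lambda$ be the set of nonzero exponents of $D$. We make three observations.
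\begin{itemize}
\item An element of $\mathcal S$ belongs to a single cycle if and only if it is not a sum of two elements of $\mathcal S$.
\item Two cycles share a vertex if and only if the sum of their exponents is not in $\mathcal S$.
\item A cycle is a self-edge if and only if any two cycles that share a vertex with it also share a vertex with each other. Indeed, by Assumption \ref{ass_self}, a longer cycle meets self-edges of two different series.
\end{itemize}
Thus $D$ determines which of its terms are self-edges and which self-edges belong to the same series. Every series has a self-edge, and the term of a self-edge $e$ is $-a_ez^{\lambda_e}$. Since $D=D'$, we can therefore identify the two index sets in such a way that $p_v=p'_v$ for all $v$.

\textbf{Step 4: Conclusion.} Lemma \ref{lem_separate} gives $\hat D=\hat D'$ and $\hat N=\hat N'$. We pass to the actual lags by means of $\ell$ and apply Lemma \ref{lem_treks}.\qed

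\section{Conclusion and Outlook}
\label{sec_conclusion}
We have shown that time structure typically identifies causal effects in SVAR processes, whatever the latent structure is. Confounding can hide a direct effect at only few lags. For autodependent series, most lags reveal the whole network upstream of the observed series, and nonresonant lags also reveal its graph.

Our results concern identification and say nothing about the sample size that is needed. The rational functions in Theorem \ref{thm_edge} may have high degree and may be badly conditioned, and we give no efficient way to compute them. Theorem \ref{thm_network} needs lags of polynomial size, and we do not claim that its exponent is optimal. Theorem \ref{thm_graph} needs exponentially large lags. The main question that we leave open is whether lags of polynomial size suffice to recover an unknown graph when the coefficients are generic.

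\appendix
\section{Glossary}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$H=(V,E)$, $O$ & link graph, set of observed series\\
$d$, $n$ & number of series, number of parameters\\
$a_e$, $l_e$, $\lambda_e$ & coefficient, lag and formal lag of the edge $e$\\
$P=\diag(p_v)-B$ & lag polynomial, split into self-edges and cross edges\\
$D$, $N$ & determinant of $P$, numerator of the observed spectrum\\
$\hat D$, $\hat N$ & the same with variables $x_v,y_v$ in place of $p_v,p_v^*$\\
$\mathcal K(G)$ & field generated by the coefficients of $D$ and $N$\\
\hline
\end{tabular}
\end{center}

\section{Proofs for the lemmas from Section \ref{sec_tools}}
\label{app_tools}
\subsection{Proof of Lemma \ref{lem_field}}
We first show that $D$ and $\tr N$ have no common non-unit factor in $\Q[\theta][z,z^{-1}]$. Such a factor involves no variance, because it divides $D$. It involves some $a_e$, because $D=1$ when all $a_e$ are zero. Let $e$ point into $v$. The factor divides the coefficient of $\sigma_v$ in $\tr N$, which is $\sum_{i\in O}C_{iv}C_{iv}^*$. By (F2), this sum does not involve $a_e$. It is nonzero, since for real parameters and $|z|=1$ it equals $\sum_i|C_{iv}|^2$, and $v$ is an ancestor of an observed series. This is a contradiction.

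Write $D=1+D_1z+\dots+D_rz^r$, where $D_r$ is not the zero polynomial. By Gauss's lemma and the resultant, generically $D_r\neq0$ and $D$ has no root in common with $\tr N$. Fix such a $\theta$.

Let $q$ be the largest exponent of $z$ that occurs in $N$ for the graph $G$, and put $\gamma_k:=\tr\Gamma(k)$. For every stable parameter we have $Df=N/D^*$, and $1/D^*$ is a power series in $z^{-1}$ on the unit circle. This gives the extended Yule--Walker equations
\begin{equation}
\label{eq_yw}
\gamma_k+D_1\gamma_{k-1}+\dots+D_r\gamma_{k-r}=0\qquad(k>q).
\end{equation}
We claim that at $\theta$ the equations with $q<k\leq q+r$ form a nonsingular linear system for $D_1,\dots,D_r$. Let $b(z)=b_1z+\dots+b_rz^r$ solve the homogeneous system, and put $\eta_k:=\sum_jb_j\gamma_{k-j}$. Then $\eta_k=0$ for $q<k\leq q+r$, and $\eta$ satisfies the recursion \eqref{eq_yw} for $k>q+r$. So $\eta_k=0$ for all $k>q$, and $b\tr f=\sum_{k\leq q}\eta_kz^k$ has no pole with $1<|z|<\infty$. All roots of $D$ lie in this region, and $\tr N$ does not vanish at them. Hence $D$ divides $b(z)/z$, which has degree less than $r$. Thus $b=0$, as claimed.

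By Cramer's rule, the coefficients of $D$ are rational functions of finitely many autocovariances. The same then holds for $N=DD^*f$. Every $\theta'$ that is indistinguishable from $\theta$ satisfies the same nonsingular system, so $D'=D$ and $N'=N$.

Finally, let $g\in\Q[\theta]\cap\mathcal K(G)$. Then $gg_2=g_1$ identically in $\theta$, where $g_1$ and $g_2$ are polynomials in the coefficients of $D$ and $N$, and $g_2$ does not vanish identically in $\theta$. Generically $g_2\neq0$, and then $g(\theta')=g_1/g_2=g(\theta)$.\qed

\subsection{Proof of Lemma \ref{lem_chain}}
Let $\Omega$ be an algebraic closure of $\Q(\theta)$. For a subfield $K\subseteq\Q(\theta)$, let $Z_K\subseteq\Omega^n$ be the common zero set of all polynomials over $K$ that vanish at the point $\theta\in\Omega^n$. Let $\deg Z_K$ be the sum of the degrees of its irreducible components. We use two standard facts.
\begin{itemize}
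\item The components of $Z_K$ are defined over the algebraic closure $\bar K\subseteq\Omega$ of $K$ and are conjugate over $K$. Each has dimension $n-\operatorname{trdeg}_\Q K$ \citep[Chapter III]{lang}. In particular, a polynomial over $K$ that vanishes on one component vanishes on all of them, and so at $\theta$.
\item If a polynomial of degree at most $\Delta$ does not vanish identically on an irreducible variety $Z$, then the components of its zero set in $Z$ have dimension $\dim Z-1$. Their degrees sum to at most $\Delta\deg Z$ \citep[Theorem I.7.7]{hartshorne}.
\end{itemize}
Define the potential $\Phi(K):=\Delta^{\dim Z_K}\deg Z_K$. Then $\Phi(\Q)=\Delta^n$, and $\Phi(K)\geq1$ for all $K$. Consider one step $K\subsetneq K(c)$ of the chain, where $c=u(\theta)/w(\theta)$. We have $Z_{K(c)}\subseteq Z_K\cap\{u=cw\}$, and $w$ vanishes on no component of $Z_K$.

Suppose first that $c$ is transcendental over $K$. If $u-cw$ vanished on a component of $Z_K$, then $w$ would vanish at all $\bar K$-points of this component, because $c\notin\bar K$. These points are dense, so this is impossible. Since all components of $Z_{K(c)}$ have dimension $\dim Z_K-1$, they are components of $Z_K\cap\{u=cw\}$. Hence $\deg Z_{K(c)}\leq\Delta\deg Z_K$, and $\Phi(K(c))\leq\Phi(K)$.

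Suppose next that $c$ is algebraic over $K$. Then the dimension does not change, so $Z_{K(c)}$ is a union of components of $Z_K$. Since $c\notin K$ and the characteristic is zero, some automorphism $\alpha$ of $\Omega$ fixes $K$ pointwise and moves $c$. The set $\alpha(Z_{K(c)})$ is also a union of components of $Z_K$, and it has the same degree as $Z_{K(c)}$. On a common component of these two sets we would have $cw=u=\alpha(c)w$, and therefore $w=0$. So there is no common component, and $\Phi(K(c))\leq\Phi(K)/2$.

The chain thus has at most $n$ steps of the first kind and at most $n\log_2\Delta$ steps of the second kind.\qed

\subsection{Proof of Lemma \ref{lem_isolation}}
A \emph{term} is a triple $\tau=(j,k,\gamma)$, where $\gamma\in\{-1,0,1\}^R$, such that the coefficient $c_\tau$ of $z^k\prod_ez_e^{\gamma_e}$ in $Q_j$ is nonzero. Its \emph{weight} is $k+\sum_e\gamma_el_e$. We call $\tau$ \emph{new} if $c_\tau$ is not in the field generated by the coefficients of all terms of strictly smaller weight. A \emph{tie} is a pair of new terms that have the same weight but different vectors $\gamma$.

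Suppose that there is no tie. We show by induction on the weight that every $c_\tau$ lies in the field $K$ generated by the coefficients after substitution. After substitution, the coefficient of $z^w$ in $Q_j$ is the sum of the $c_\tau$ over all terms of $Q_j$ of weight $w$. These terms have different vectors $\gamma$, so at most one of them is new. The coefficients of the others lie in $K$ by the induction hypothesis. Hence so does the coefficient of the new one. The reverse inclusion of fields is clear.

It remains to bound the probability of a tie. The two vectors in a tie differ in some coordinate $e$. Fix $e$ and all lags other than $l_e$, and split the terms into three classes according to the value $i=\gamma_e$. A term in class $i$ has weight $w_0+il_e$, where its \emph{reduced weight} $w_0$ does not depend on $l_e$. Adjoin the coefficients of class $i$ to $\Q$ in order of increasing reduced weight, and let $W_i$ be the set of reduced weights at which the field grows. The set $W_i$ does not depend on $l_e$. By Lemma \ref{lem_chain}, it has at most $s:=n\log_2(2\Delta)$ elements.

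The coefficient of a new term is in particular not in the field generated by the coefficients of the lighter terms of its own class. So the reduced weight of a new term of class $i$ lies in $W_i$. A tie between classes $i\neq i'$ therefore forces
\begin{equation*}
(i-i')\,l_e=w'-w\qquad\text{for some }w\in W_i\text{ and }w'\in W_{i'} .
\end{equation*}
At most $3s^2$ values of $l_e$ satisfy one of these equations. A union bound over $e\in R$ shows that the probability of a tie is at most $3|R|s^2/L$.\qed

\section{Proofs for the lemmas from Section \ref{sec_proof}}
\label{app_structure}
We begin with three observations.

\textbf{Shortest paths:} Let $\mathbb F$ be the fraction field of $\R[\Lambda]$. For actual lags, and also for independent formal lags, $B_{vu}\neq0$ exactly if there is a cross edge from $u$ to $v$. Put $t_v:=(\hat C_{iv}/\hat D)_{i\in O}$ and expand this vector as a power series in the variables $x_u^{-1}$. Its entry $i$ is the sum, over all directed walks $v=v_0\rightarrow\dots\rightarrow v_k=i$ without self-edges, of
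\begin{equation*}
B_{v_kv_{k-1}}\cdots B_{v_1v_0}\;x_{v_0}^{-1}\cdots x_{v_k}^{-1}.
\end{equation*}
Let $\delta(v)$ be the number of vertices on a shortest directed path from $v$ to an observed series. A walk that visits $v$, ends in $O$ and has at most $\delta(v)$ vertices is such a shortest path. In particular it starts at $v$. It is determined by its set of vertices, because $\delta$ decreases along it. This proves the following statement.
\begin{itemize}
\item[($\ast$)] A monomial that contains $x_v^{-1}$ and has degree at most $\delta(v)$ can occur in $t_u$ only if $u=v$ and its degree is $\delta(v)$. At least one such monomial occurs in $t_v$.
\end{itemize}
In particular, the vectors $t_v$ are linearly independent over $\mathbb F$.

\textbf{Row scaling:} For independent formal lags, we may treat the $z_e$ as separate variables. Fix $v$, multiply $x_v$ and all variables $z_e$ of cross edges into $v$ by $\rho$, and divide $y_v$ by $\rho$. This multiplies row $v$ of $\diag(x_u)-B$ by $\rho$ and divides row $v$ of $\diag(y_u)-B^*$ by $\rho$. Hence it multiplies $\hat D$ by $\rho$ and leaves $\hat N$ unchanged.

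\textbf{Self-edge polynomials:} For independent formal lags, Assumption \ref{ass_self} makes $p_v$ a nonconstant affine function of the variables of the self-edges of $v$. So $p_v$ and $p_v^*$ are irreducible Laurent polynomials in these variables, over $\R$ and over $\CC$. Their sets of exponents are translates of each other only if $v$ has exactly one self-edge $e$. In that case $1-a_ez_e$ and $1-a_e/z_e$ are associates only if $a_e=\pm1$. Hence, if no self-edge has coefficient $\pm1$, no two of the $2d$ polynomials $p_v,p_v^*$ are associates.

\subsection{Proof of Lemma \ref{lem_treks}}
Here $\mathbb F=\R(z)$. By assumption, the matrix
\begin{equation}
\label{eq_F}
F:=\frac{\hat N}{\hat D\hat D^*}=\sum_{v\in V}\sigma_v\,t_v\,(t_v^*)^T
\end{equation}
is the same for both processes. The vectors $t_v$ involve only $x$, and the vectors $t_v^*$ involve only $y$. Expand each row of $F$ in the variables $x_u^{-1}$. By ($\ast$), the coefficient of a monomial that contains $x_v^{-1}$ and has degree at most $\delta(v)$ is an $\mathbb F$-multiple of $\sigma_v(t_v^*)^T$, and for some row and monomial the multiplier is nonzero. If the second process has the same link graph and the same set $O$, it follows that $\sigma'_v\neq0$. So in both cases all variances are positive.

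Among all pairs of a row and a monomial that contains $x_v^{-1}$ and has a nonzero coefficient in this row, choose one of least degree. The coefficient is a nonzero multiple of $(t_v^*)^T$. This description refers only to $F$, so it applies to both processes. Hence $t'_v=t_v/s_v$ for some nonzero $s_v\in\R(z)$.

Let $\iota_v\in\R^O$ be the unit vector of the name of $v$ if $v$ is observed, and let $\iota_v=0$ otherwise. The identity $\hat C\,(\diag(x_u)-B)=\hat D\,I_d$ gives $x_vt_v=\iota_v+\sum_ut_uB_{uv}$. Comparing this with the same equation for the second process, we find
\begin{equation*}
\iota_v+\sum_ut_uB_{uv}=s_v\iota'_v+\sum_ut_u\,B'_{uv}s_v/s_u .
\end{equation*}
The series $t_u$ have no constant term, so $\iota_v=s_v\iota'_v$. Thus each observed series has the same index $v$ in both processes, and $s_v=1$ for this index. Linear independence of the $t_u$ gives $B'_{uv}=s_uB_{uv}/s_v$. Together with \eqref{eq_F}, it also gives $\sigma'_v=s_vs_v^*\sigma_v$. Since $p_v=p'_v$, the processes are equivalent.\qed

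\subsection{Proof of Lemma \ref{lem_separate}}
Let $\hat Q$ be $\hat D$ or an entry of $\hat N$, and let $Q$ be the corresponding polynomial without a hat. Write $\hat Q=\sum_\gamma z^\gamma\,n_\gamma(x,y)$, where $\gamma$ ranges over integer combinations of the formal lags of cross edges and the $n_\gamma$ are real polynomials. By row scaling, all monomials of $n_\gamma$ have the same value $\varepsilon_v$ of $\deg_{x_v}-\deg_{y_v}$, for every $v$. So there is a real polynomial $q_\gamma$ with
\begin{equation*}
n_\gamma=\prod_vx_v^{\max(\varepsilon_v,0)}\,y_v^{\max(-\varepsilon_v,0)}\cdot q_\gamma\bigl((x_vy_v)_{v\in V}\bigr).
\end{equation*}

Let $\Lambda_0\subseteq\Lambda$ be generated by the formal lags of the self-edges. It is the same group for both processes. The elements $p_vp_v^*\in\R[\Lambda_0]$ are nonconstant and involve disjoint sets of variables, so they are algebraically independent. In particular, $n_\gamma(p,p^*)\neq0$ whenever $n_\gamma\neq0$. By independence of the formal lags, different $\gamma$ lie in different cosets of $\Lambda_0$. All of this also holds for the second process. Comparing $Q=Q'$ coset by coset, we obtain a bijection between the nonzero summands under which
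\begin{equation*}
z^\gamma\,n_\gamma(p,p^*)=z^{\gamma'}n'_{\gamma'}(p,p^*),\qquad\gamma-\gamma'\in\Lambda_0 .
\end{equation*}
Divide this equation by its image under $^*$. The factors $q_\gamma$ and $q'_{\gamma'}$ cancel, and we are left with
\begin{equation*}
z^{2(\gamma-\gamma')}=\prod_v(p_v/p_v^*)^{\varepsilon'_v-\varepsilon_v}.
\end{equation*}
Unique factorization in $\R[\Lambda_0]$ gives $\varepsilon=\varepsilon'$, and then $\gamma=\gamma'$. Algebraic independence of the $p_vp_v^*$ gives $q_\gamma=q'_{\gamma'}$. Hence $\hat Q=\hat Q'$.\qed

\subsection{Proof of Lemma \ref{lem_cancel}}
We can split $Q$ according to the cosets of the subgroup generated by the formal lags. So we may assume that $\Lambda=\Z^E$. By unique factorization, it suffices to show that $D$ and the $N_{ij}$ have no common non-unit factor. For this it suffices that their common zero set $Z\subseteq(\CC^\times)^E$ has codimension at least $2$.

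Let $E_c$ be the set of cross edges. We first show that the common zero set $\hat Z\subseteq(\CC^\times)^{E_c}\times\CC^{2d}$ of $\hat D$ and the $\hat N_{ij}$ has codimension at least $2$. Otherwise these polynomials have a common irreducible factor $g$ over $\CC$. It does not involve $y$. It involves some $x_v$, because the coefficient of $\prod_ux_u$ in $\hat D$ is $1$. Row $i$ of $\hat N$ is
\begin{equation*}
\sum_u\sigma_u\hat C_{iu}\cdot(\hat D^*t_u^*)^T .
\end{equation*}
The vectors $\hat D^*t_u^*$ are polynomials in $y$. By ($\ast$), they are linearly independent over the field $\CC(z_e:e\in E_c)$. Since $\sigma_v\neq0$, the cofactor $\hat C_{iv}$ is a linear combination, over this field, of coefficients of $\hat N$ with respect to $y$. So $g$ divides every $\hat C_{iv}$, $i\in O$, as a polynomial in $x$ over this field. But these cofactors do not involve $x_v$, and they are not all zero. This is a contradiction.

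Now define a map $\phi:(\CC^\times)^E\times(\CC^\times)^V\to(\CC^\times)^{E_c}\times\CC^{2d}$ as follows. The image of $(z,\rho)$ has the coordinate $\rho_vz_e$ for a cross edge $e$ into $v$, and it has the coordinates
\begin{equation}
\label{eq_fibre}
x_v=\rho_v\,p_v(z),\qquad y_v=p_v^*(z)/\rho_v .
\end{equation}
By row scaling, $\phi^{-1}(\hat Z)=Z\times(\CC^\times)^V$.

We bound the dimension of the fibres of $\phi$. In a fibre, the variables of the cross edges are determined by $\rho$. Let $k_v\geq1$ be the number of self-edges of $v$, and consider the solutions of \eqref{eq_fibre} in $\rho_v$ and the $k_v$ variables of these self-edges. If $(x_v,y_v)\neq(0,0)$, then $\rho_v$ is determined by the other variables, and these satisfy the nontrivial equation $p_vp_v^*=x_vy_v$. If $x_v=y_v=0$, then $\rho_v$ is free, and the other variables satisfy $p_v=p_v^*=0$. This condition has codimension at least $2$, since $p_v$ and $p_v^*$ are coprime. In both cases the solutions form a set of dimension at most $k_v-1$.

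Every fibre therefore has dimension at most $\sum_v(k_v-1)$, which is the dimension of the source of $\phi$ minus the dimension of its target. Hence $\phi^{-1}(\hat Z)$ has codimension at least $2$, and so does $Z$.\qed

\section{Remaining proofs for Section \ref{sec_main}}
\subsection{Proof of Proposition \ref{prop_sharp}}
Let $G$ have the observed series $X,Y$ and the latent series $U^1,U^2$, with noise variances $\sigma_X,\sigma_Y,\sigma_1,\sigma_2$. There is an edge from $U^1$ to $X$ with lag $1$ and coefficient $b$. There are edges from $U^1$ to $Y$ with lags $2,\dots,r+1$, and from $U^2$ to $Y$ with lags $1,\dots,r$. Let $c(z)$ and $g(z)$ be their lag polynomials. Then $n=2r+5$. Let $1\leq h\leq r$, and put $u:=c+abz^{h+1}$. In $G_h$ all parameters are stable, and
\begin{equation*}
f_{XX}=b^2\sigma_1+\sigma_X,\qquad f_{YX}=af_{XX}z^h+b\sigma_1c/z,\qquad f_{YY}=\sigma_1uu^*+\sigma_2gg^*+a^2\sigma_X+\sigma_Y .
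\end{equation*}
Add a small $\eta\neq0$ to $a$, and subtract $\eta f_{XX}/(b\sigma_1)$ from the coefficient of $z^{h+1}$ in $c$. This leaves $f_{XX}$ and $f_{YX}$ unchanged. It changes $f_{YY}$ by a small element of the $r$-dimensional space of $^*$-invariant Laurent polynomials of degree at most $r-1$.

The map $g\mapsto gg^*$ goes from $\R^r$ to this space. Generically $g$ and $g^*$ have no common nonzero root. Then $\dot gg^*+g\dot g^*=0$ forces $\dot g$ to be a constant multiple of $g$, and so $\dot g=0$. Hence the map is a local diffeomorphism, and a small change of $g$ restores $f_{YY}$. For small $\eta$ all coefficients remain nonzero. So almost every parameter is indistinguishable from one with a different value of $a$.\qed

\subsection{Proof of Corollary \ref{cor_random}}
Two parallel edges receive the same lag with probability at most $k^2/L\leq kn/L$. For each of the $k$ edges, condition on all other lags and apply Theorem \ref{thm_edge} to the graph without this edge. Its lag is exceptional with probability at most $n\log_2(6d)/L$. A union bound gives the claim.\qed

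\subsection{Proof of Proposition \ref{prop_consistent}}
The process is a moving average of i.i.d.\ noise with finite second moments. By the ergodic theorem, the sample autocovariances converge almost surely to the true ones. By Lemma \ref{lem_field}, the rational function is generically defined at the true autocovariances, so it is continuous there.\qed

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2015)]{agks}
M.~Agrawal, R.~Gurjar, A.~Korwar and N.~Saxena. Hitting-sets for ROABP and sum of set-multilinear circuits. \emph{SIAM Journal on Computing}, 44(3):669--697, 2015.

\bibitem[Barber et~al.(2022)]{barber}
R.~F. Barber, M.~Drton, N.~Sturma and L.~Weihs. Half-trek criterion for identifiability of latent variable models. \emph{The Annals of Statistics}, 50(6):3174--3196, 2022.

\bibitem[D\"orfler et~al.(2024)]{doerfler}
J.~D\"orfler, B.~van der Zander, M.~Bl\"aser and M.~Li\'skiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

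\bibitem[Foygel et~al.(2012)]{foygel}
R.~Foygel, J.~Draisma and M.~Drton. Half-trek criterion for generic identifiability of linear structural equation models. \emph{The Annals of Statistics}, 40(3):1682--1713, 2012.

\bibitem[Geiger et~al.(2015)]{geiger}
P.~Geiger, K.~Zhang, M.~Gong, D.~Janzing and B.~Sch\"olkopf. Causal inference by identification of vector autoregressive processes with hidden components. In \emph{International Conference on Machine Learning}, 2015. arXiv:1411.3972.

\bibitem[Gutkin and Smilansky(2001)]{gutkin}
B.~Gutkin and U.~Smilansky. Can one hear the shape of a graph? \emph{Journal of Physics A}, 34(31):6061--6068, 2001.

\bibitem[Hartshorne(1977)]{hartshorne}
R.~Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.

\bibitem[Hochsprung et~al.(2025)]{hrg}
T.~Hochsprung, J.~Runge and A.~Gerhardus. Using time structure to estimate causal effects. arXiv:2504.11076, 2025.

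\bibitem[Klivans and Spielman(2001)]{klivans}
A.~R. Klivans and D.~Spielman. Randomness efficient identity testing of multivariate polynomials. In \emph{ACM Symposium on Theory of Computing}, pages 216--223, 2001.

\bibitem[Lang(1958)]{lang}
S.~Lang. \emph{Introduction to Algebraic Geometry}. Interscience, 1958.

\bibitem[L\"utkepohl(2005)]{lutkepohl}
H.~L\"utkepohl. \emph{New Introduction to Multiple Time Series Analysis}. Springer, 2005.

\bibitem[Mulmuley et~al.(1987)]{mvv}
K.~Mulmuley, U.~V. Vazirani and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem[Ovchinnikov et~al.(2021)]{ovchinnikov}
A.~Ovchinnikov, A.~Pillay, G.~Pogudin and T.~Scanlon. Computing all identifiable functions of parameters for ODE models. \emph{Systems \& Control Letters}, 157:105030, 2021.

\bibitem[Pearl(2009)]{pearl}
J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.

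\bibitem[Reiter et~al.(2024)]{reiter}
N.-D. Reiter, J.~Wahl, A.~Gerhardus and J.~Runge. Causal inference on process graphs, part II: Causal structure and effect identification. arXiv:2406.17422, 2024.

\bibitem[Salehkaleybar et~al.(2018)]{saleh}
S.~Salehkaleybar, J.~Etesami, N.~Kiyavash and K.~Zhang. Learning vector autoregressive models with latent processes. In \emph{AAAI Conference on Artificial Intelligence}, 2018. arXiv:1702.08575.

\bibitem[Thams et~al.(2024)]{thams}
N.~Thams, R.~S{\o}ndergaard, S.~Weichwald and J.~Peters. Identifying causal effects using instrumental time series: Nuisance IV and correcting for the past. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2203.06056.

\bibitem[van~der Zander(2026)]{zander}
B.~van der Zander. Generic identification in tree-shaped structural causal models: A complete graphical criterion. arXiv:2612.49087, 2026.

\end{thebibliography}
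\end{document}
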